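# Undecidability of Sampling Theorems for Unions of Shifted Lattices in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

For functions bandlimited to an interval, a simple test tells whether a finite union of shifted lattices is a set of uniqueness, and whether it permits stable reconstruction. We prove that for functions bandlimited to the unit square no algorithm decides either question. This holds already for finite unions of cosets of three rectangular lattices, with all coordinates in $\mathbb Q(\sqrt5)$. The number of cosets is not fixed, and the sets are not required to be uniformly discrete or of minimal density. The proof converts systems of equations $\sum_iP_{ji}f_i=0$, with trigonometric polynomials $P_{ji}$ and functions $f_i$ bandlimited to rectangles, into sampling problems for the square. Such systems are then shown to encode the halting problem.

*Key words and phrases:* multidimensional sampling, non-periodic sampling, sets of uniqueness, Fourier frames, undecidability.

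*2020 AMS Mathematics Subject Classification* 94A20, 42C15, 03D35

## 1 Introduction

A function whose Fourier transform is supported in an interval is determined by its values on any sufficiently dense arithmetic progression. Periodic sampling replaces the progression by finitely many cosets of one lattice [6, 14]. For a polygonal bandregion, the validity of a periodic sampling theorem depends only on the ranks of finitely many matrices.

Less is known about cosets of different lattices. Walnut [13] treated certain unions of incommensurable rectangular lattices. Behmard and Faridani [1] and Behmard, Faridani and Walnut [2] derived sampling theorems from decompositions $f=f_0+Pf_1$, where the trigonometric polynomial $P$ vanishes on part of the sampling set. Lee and Walnut [8] give related conditions for stability, and Unnikrishnan and Vetterli [12] obtain necessary and sufficient conditions under additional assumptions. In several variables density alone does not settle the matter [10], but this leaves room for a finer criterion.

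When the bandregion is an interval, the method of [2] leads to a complete answer; see Proposition 2.4 below. We ask for the corresponding answer when it is a square, and prove that no answer can be algorithmic. Let $\tau=(1+\sqrt5)/2$, and consider finite unions of cosets of

$$h\mathbb Z^2,\qquad h(\tau\mathbb Z\times\mathbb Z),\qquad h(\mathbb Z\times\tau\mathbb Z),\tag{1}$$

where $h$ is a positive integer and the shifts lie in $\mathbb Q(\tau)^2$. Theorem 5.1 states that uniqueness and stable sampling for the unit square are both undecidable for these sets. In particular, every sufficient condition for uniqueness that is verified by a finite computation misses some of them.

The proof has two parts. First, a function bandlimited to a large square is decomposed as

$$f(x)=\sum_{a,b}\varphi_a(x_1)\psi_b(x_2)f_{ab}(x),\tag{2}$$

where the $f_{ab}$ are bandlimited to the unit square and $\varphi_a,\psi_b$ are products of sines. Periodic samples impose prescribed linear relations among the $f_{ab}$. As in [2], the zeros of the multipliers then let further lattices see one component at a time. Together these samples can require one component to be a frequency translate of another.

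Second, we show that translations of rectangles in the frequency plane can carry out any computation. Piecewise affine maps are known to have this power [9], but they use stretching, which is not available here. We replace it by first return maps near a corner, which act in the same way at every scale. The idea of placing a computation in the kernel of an operator built from translations and cutoffs is due to Grabowski [7], who used it for group rings.

Section 2 collects notation and known results. The two parts of the proof occupy §3 and §4, and §5 contains the main theorem and its consequences.

## 2 Notation and known facts

We write $\hat f(\xi)=\int f(x)e^{-2\pi i\langle x,\xi\rangle}dx$. For a bounded measurable set $K$, let $PW(K)$ be the space of continuous $f\in L_2$ with $\hat f=0$ a.e. outside $K$. Put

$$Q=[-\tfrac12,\tfrac12]^2,\qquad \mathbb F=\mathbb Q(\tau),\qquad \mathcal O=\mathbb Z[\tau],\qquad \mu=\tau^{-2}=0.381\ldots$$

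Rectangles have sides parallel to the axes and vertices in $\mathbb F^2$. The sign $\asymp$ denotes two-sided bounds with positive constants.

**Definition 2.1** A bounded operator between Hilbert spaces is *stable* if it is bounded below, *singular* if it has a nonzero kernel, and *unstable* otherwise. This is its *type*. If $M$ is a finite union of shifted lattices, the type of $M$ for $K$ is that of the sampling operator $f\mapsto f|_M$ from $PW(K)$ to $\ell_2(M)$.

Thus $M$ is a set of uniqueness unless it is singular. Counting a point once for each coset that contains it does not change the type.

**Lemma 2.2** *Let $A_1,A_2$ be bounded operators on the same Hilbert space. Suppose that $A_1$ has closed range, that is, $\operatorname{dist}(f,\ker A_1)\le C\|A_1f\|$. Then $f\mapsto(A_1f,A_2f)$ has the same type as the restriction of $A_2$ to $\ker A_1$.*

*Proof.* The kernels agree, and stability passes to the restriction. Conversely, let the restriction be stable. Write $f=f_0+f_1$ with $A_1f_0=0$ and $\|f_1\|\le C\|A_1f\|$. Then $\|f_0\|\le C'(\|A_2f\|+\|f_1\|)$. ∎

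We use two classical results; see, e.g., [10].

**Theorem 2.3** *(a) If $f\in PW([-\frac12,\frac12]^d)$ and $z\in\mathbb R^d$, then $\sum_{x\in z+\mathbb Z^d}|f(x)|^2=\|f\|_2^2$.*

*(b) (Beurling) Let $Y\subset\mathbb R$ be uniformly discrete, with lower uniform density greater than the length of an interval $K$. Then $\sum_{y\in Y}|f(y)|^2\asymp\|f\|_2^2$ on $PW(K)$.*

For comparison we record the one-dimensional answer. A finite union of shifted lattices in $\mathbb R$ can be written as $M=M_1\cup\dots\cup M_k$, where each $M_j$ consists of distinct cosets of one lattice and these $k$ lattices are pairwise incommensurable. Let $D$ be the sum of the densities of the $M_j$.

**Proposition 2.4** *Let $K=[-\ell/2,\ell/2]$. Then $M$ is singular if $D<\ell$ and stable if $D>\ell$. If $D=\ell$, it is a set of uniqueness exactly when the $M_j$ are disjoint, and stable exactly when $k=1$.*

*Proof.* Let $S$ be the product of the functions $\sin(\pi(x-y)/h)$ over the cosets $y+h\mathbb Z$. Its frequencies lie in $[-D/2,D/2]$. If $D<\ell$, multiply $S$ by a function of small bandwidth. If $D>\ell$, delete the points of each $M_j$ that lie within $\delta$ of another $M_i$. By equidistribution this costs density $O(\delta)$, and Theorem 2.3(b) applies.

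Let $D=\ell$. Uniqueness for disjoint $M_j$ is [2, Example 4.6 and Theorem 4.7], and stability for $k=1$ follows from Yen's formula [14]. If $k>1$, there are points $z\in M_i$ within any distance $\delta$ of another $M_j$. The function $S(x)/(x-z)$ lies in $PW(K)$ and has norm bounded below independently of $z$. It vanishes on $M\setminus\{z\}$. Its value at $z$ is $O(\delta)$, and is zero if $z\in M_j$. ∎

For data in $\mathbb F$ these conditions are checked by linear algebra over $\mathbb Q$.

A *Conway program* consists of positive fractions $a_1/b_1,\dots,a_k/b_k$ in lowest terms and a positive integer $N_0$. Starting from $N=N_0$, it repeatedly replaces $N$ by $a_jN/b_j$, where $j$ is the first index with $b_j\mid N$. It halts if there is no such index.

**Theorem 2.5** (Conway [4, 5]) *From a Turing machine and its input one can compute a Conway program that halts if and only if the machine does.*

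## 3 A decomposition for the square

**Definition 3.1** A *trigonometric system* consists of finitely many unknowns $f_i\in PW(B_i)$, where the $B_i$ are rectangles, and finitely many equations $\sum_iP_{ji}f_i=0$. The $P_{ji}$ are trigonometric polynomials with rational coefficients and frequencies in $\mathbb F^2$. The type of the system is that of the operator sending $(f_i)$ to the *residuals* $\sum_iP_{ji}f_i\in L_2(\mathbb R^2)$.

For example, the system $f_0+Pf_1=0$ is stable when $f_0$ and $f_1$ depend continuously on $f=f_0+Pf_1$.

We begin with constant coefficients. Let $\Sigma$ be the multiplicative group generated by the numbers $\sin\pi r$, $r\in\mathbb Q\setminus\mathbb Z$. Its elements will always be given as explicit products. It contains all nonzero rationals, since $2=1/\sin(\pi/6)$ and $n=\prod_{k=1}^{n-1}2\sin(\pi k/n)$.

**Lemma 3.2** *Let $V\subset PW(Q)^n$ be the solution space of finitely many equations $\sum_ic_{ji}u_i=0$ with $c_{ji}\in\Sigma\cup\{0\}$, and let $E\subset\mathbb Q$ be finite. One can compute an integer $m$, a finite set $Z\subset\mathbb Q^2$, and rationals $\sigma_i,\sigma_i'$ with the following properties.*

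*(a) The sampling operator of $Z+\mathbb Z^2$ on $PW(mQ)$ has closed range.*

*(b) There is an isomorphism $u\mapsto f$ of $V$ onto its kernel such that*

$$\begin{aligned}|f(x)|&=\omega_i(x_2)\,|u_i(x)|&&\text{for }x_1\in\sigma_i+\mathbb Z,\\ |f(x)|&=\omega_i'(x_1)\,|u_i(x)|&&\text{for }x_2\in\sigma_i'+\mathbb Z.\end{aligned}\tag{3}$$

*The weights $\omega_i,\omega_i'$ are continuous, 1-periodic and independent of $u$. They have finitely many zeros per period, all rational and outside $E+\mathbb Z$.*

*Proof.* Take rational *column nodes* $s_1,\dots,s_m$, distinct modulo 1, and likewise *row nodes* $t_1,\dots,t_m$. Put

$$\varphi_a(x_1)=\prod_{a'\ne a}\sin\pi(x_1-s_{a'}),\qquad \psi_b(x_2)=\prod_{b'\ne b}\sin\pi(x_2-t_{b'}).$$

The $\varphi_a$ form a basis of the trigonometric polynomials with frequencies $-\frac{m-1}2,\dots,\frac{m-1}2$, and so do the $\psi_b$. Hence (2) is an isomorphism of $PW(Q)^{m^2}$ onto $PW(mQ)$.

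On a coset $z+\mathbb Z^2$ the multipliers in (2) are constant up to a common sign. By Theorem 2.3(a), the samples on this coset have norm $\|\sum\varphi_a(z_1)\psi_b(z_2)f_{ab}\|_2$. Sampling on $Z+\mathbb Z^2$ therefore amounts to applying a constant matrix to $(f_{ab})$, which proves (a).

Regard the $f_{ab}$ as the cells of a table. The point $z=(s_a,t_b)$ imposes $f_{ab}=0$. We include these points in $Z$ for all cells except certain *live* ones. If $s$ is not congruent to a column node, the point $(s,t_b)$ imposes

$$\sum_a\frac{f_{ab}}{\sin\pi(s-s_a)}=0.\tag{4}$$

We call this a *test at $s$* in row $b$. Tests in columns are defined in the same way. We use them to reproduce the graph joining unknowns to equations, known in coding theory as the Tanner graph [11].

Give each unknown $u_i$ a row, with one live cell for each equation in which it occurs and two spare live cells. Give each equation a row, with one live cell for each unknown occurring in it. Put all these cells in different columns.

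If the row of $u_i$ has $k$ live cells, apply tests at $k-1$ rational points $z_l$ that are distinct modulo 1. After its denominators are cleared, the left side of (4), as a function of $s$, must be a multiple of $\prod_l\sin\pi(s-z_l)$. The general solution is thus

$$f_{ab}=u_i\,\frac{\prod_l\sin\pi(s_a-z_l)}{\prod_{a'\neq a}\sin\pi(s_a-s_{a'})},\qquad u_i\in PW(Q),$$

where $a,a'$ run over the live cells of the row. Each of these cells is $u_i$ times an element of $\Sigma$.

In the row of the $j$th equation apply one test, at a rational point $s$. It expresses $\sum_ic_{ji}u_i=0$, provided that the cell belonging to $u_i$ equals $c_{ji}\sin\pi(s-s_a)\,u_i$. So this cell must be tied to its partner in the row of $u_i$ by a prescribed ratio in $\Sigma$.

Consider a row or column with exactly two live cells, at nodes $t$ and $t'$, and one test at $z$. If $z=(t+t')/2$, the test makes the cells equal. If $t=z-r$ and $t'=z+r'$, it gives them the ratio $\sin\pi r'/\sin\pi r$. Every element of $\Sigma$ is a nonempty product of such ratios with $r,r',r+r'\in\mathbb Q\setminus\mathbb Z$. (Take $r$ or $r'$ equal to $\frac12$, and use $r=\frac14$, $r'=\frac54$ for the factor $-1$.)

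Join the two partner cells by a path of live cells that alternates between columns and rows, all of them new except the two end columns. Let the second, fourth, ... column of the path supply the required factors. Use midpoint tests in its other columns, including the last, and in all its rows.

The first spare cell of $u_i$ remains alone in its column, whose node is $\sigma_i$. The second is copied by a midpoint test to a cell that is alone in a new row, whose node is $\sigma_i'$. Add empty rows or columns to make the table square.

It remains to choose the positions. Modulo 1, the nodes in each direction must be distinct and must avoid $E$ and the test points in that direction. Choose first the nodes and tests of the rows of the unknowns and equations; this fixes the required ratios. All other positions are affine functions of new free parameters, and none of the forbidden congruences holds identically. Suitable rational values can therefore be found by search.

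The kernel is now parametrized by $V$. On the lines $x_1\in\sigma_i+\mathbb Z$ only one term of (2) survives, so (3) holds with $\omega_i$ a positive multiple of some $|\psi_b|$. The lines $x_2\in\sigma_i'+\mathbb Z$ are treated in the same way. ∎

**Theorem 3.3** *From a trigonometric system one can compute an integer $h$ and a finite union $M$ of cosets of the lattices (1), with shifts in $\mathbb F^2$, whose type for $Q$ is the type of the system.*

*Proof.* **Step 1.** We reduce to unknowns in $PW(Q)$ and to equations that either have constant rational coefficients or read

$$g'=e^{2\pi i\gamma x_\nu}g,\qquad \nu\in\{1,2\},\quad 0\ne\gamma\in\mathbb Q\cup\tau^{-1}\mathbb Q.\tag{5}$$

After a rational dilation, all $B_i$ and all frequencies lie in $\frac12Q$. A translation of $B_i$ along an axis by $q+q'/\tau$, with $q,q'\in\mathbb Q$, can be carried out in $k$ pairs of steps $q/k$ and $q'/(k\tau)$. If one of the two steps points backward, perform it first. If $k$ is large and the final position lies in $Q$, so do all intermediate ones.

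Let $f_i$ range over $PW(Q)$. For each term $e^{2\pi i\langle x,\gamma\rangle}f_i$ of the system, add a chain of auxiliary unknowns in $PW(Q)$, linked by equations (5), that leads from $f_i$ to this term. The original equations then have constant coefficients. Add four more chains for each $i$, each of which moves one side of $B_i$ onto the corresponding side of $Q$.

Let $A_1$ give the residuals of the equations (5). The last four chains carry the part of $\hat f_i$ outside $B_i$ out of $Q$, so the norm of this part is $O(\|A_1f\|)$. Removing it and recomputing the auxiliary unknowns gives an element of $\ker A_1$ at distance $O(\|A_1f\|)$. On $\ker A_1$ the remaining equations are the original system. By Lemma 2.2 the type is unchanged.

**Step 2.** Since $PW(Q)$ is invariant under complex conjugation, the conjugate system has the same type, and so has the direct sum of the two. Write the corresponding unknowns of the two summands as $u+iv$ and $u-iv$. Equation (5) and its conjugate become

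$$u'-u\cos\theta+v\sin\theta=0,\qquad v'-u\sin\theta-v\cos\theta=0,\qquad\theta=2\pi\gamma x_\nu.\tag{6}$$

The other equations apply to the $u$'s and the $v$'s separately.

**Step 3.** Let $F$ be the residual of one equation in (6). We take $\nu=2$; the other case is symmetric. Choose an integer $N$ with $N|\gamma|>2(1+2|\gamma|)$, and put $y_k=k/(N\gamma)$. For $l=0,\dots,N-1$ add an unknown $g_l$, defined by the expression for $F$ with $\theta$ replaced by $2\pi l/N$. Its defining equation has coefficients in $\Sigma\cup\{0\}$, and

$$F(x_1,y_k)=g_l(x_1,y_k)\qquad\text{if }k\equiv l \pmod N.\tag{7}$$

Do this for every $F$, and let $V$ be the solution space of all the equations with constant coefficients. By Lemma 2.2, the system has the type of the operator that sends $u\in V$ to its residuals $F$.

**Step 4.** Apply Lemma 3.2 to $V$, choosing $E$ so that $E+\mathbb Z$ contains the $y_k$ belonging to all rational $\gamma$. For each $F$ and $l$, add to $Z+\mathbb Z^2$ the coset

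$$(\sigma+\mathbb Z)\times(y_l+\gamma^{-1}\mathbb Z),\tag{8}$$

where $\sigma$ is the number that the lemma attaches to $g_l$. Write $\omega^{(l)}$ for the corresponding weight. Let $f$ vanish on $Z+\mathbb Z^2$ and correspond to $u\in V$. By (3), (7) and Theorem 2.3(a), the squared moduli of its samples on the $N$ cosets belonging to $F$ add up to

$$\sum_{k\in\mathbb Z}\omega^{(k\bmod N)}(y_k)^2\int_{\mathbb R}|F(x_1,y_k)|^2\,dx_1.\tag{9}$$

If $\gamma$ is rational, the weights in (9) take finitely many nonzero values. If $\gamma$ is irrational, so is $y_{k+1}-y_k$, while the zeros of the weights form a discrete periodic set of rationals. For some $\delta>0$, no two consecutive $y_k$ are then within $\delta$ of these zeros.

In both cases the weights are bounded below on a subset of $\{y_k\}$ with gaps at most $2/(N|\gamma|)$. The function $F(x_1,\cdot)$ is bandlimited to an interval of length $1+2|\gamma|$. By Theorem 2.3(b), the sum (9) is $\asymp\|F\|_2^2$.

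Lemma 2.2 now shows that the union of $Z+\mathbb Z^2$ and the cosets (8) has the required type for $mQ$. Let $M$ be this set multiplied by $m$. Since $\gamma^{-1}\in\mathbb Q\cup\tau\mathbb Q$, there is an integer $h$ for which every lattice used contains one of the lattices (1) with finite index. ∎

## 4 Computing with translations

**Definition 4.1** Let $\Omega=[-2,2]^2$. A *machine* has a finite set of states, including START, HALT and FAIL, a rectangle $B_0\subset\Omega$, and finitely many rules $(s,B,\gamma,s')$. Here $B$ is a rectangle, $\gamma\in\mathcal O^2$, and $B,B+\gamma\subset\Omega$. The rule sends the configuration $(s,\xi)$, $\xi\in B$, to $(s',\xi+\gamma)$. Rules with the same $s$ have disjoint rectangles, and none applies in HALT or FAIL. A *run* begins at $(\mathrm{START},\xi)$ with $\xi\in B_0$.

**Theorem 4.2** *From a Conway program one can compute a machine with the following properties.*

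*i) Every run ends in HALT or FAIL, and different runs end in different configurations.*

*ii) If the program halts, the lengths of the runs are bounded, and a set of runs of positive measure ends in HALT.*

*iii) If the program does not halt, all runs end in FAIL, and for every $k$ the runs longer than $k$ have positive measure.*

We describe the machine by routines whose variables, apart from $\xi$, have finite range and are stored in the state.

For $b\in\mathcal O\cap(0,2]$ the routine $R_b$ is as follows. Add $\mu(1,-b)$ to $\xi$ if $\xi_1+\mu<\frac12$, and $(\mu-1)(1,-b)$ otherwise. Repeat until both coordinates are positive. The step is invertible on the strip $-\frac12\le\xi_1<\frac12$. The routine $R_b^{-1}$ uses the inverse step and the same stopping rule. It undoes $R_b$ whenever $R_b$ was started in this strip with both coordinates positive.

**Lemma 4.3** *Let $u=\mu^n$ with $n\ge3$, and let $0<\xi_1<\tau u$ and $0<\xi_2<\tau^2bu$.*

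*(a) If $\xi_2>bu$, then $R_b$ adds $u(1,-b)$ to $\xi$.*

*(b) If $\xi_2\le bu$ and $\xi_1>u/\tau$, then $R_b$ adds $-(u/\tau)(1,-b)$.*

*In both cases the point stays in $\Omega$, and the number of steps is bounded in terms of $n$.*

*Proof.* Call $k$ the *time* of the number $j+k\mu\in\mathcal O$, where $j,k\in\mathbb Z$. Since $\xi_1+\xi_2/b<\frac12$, the routine adds $\beta(1,-b)$, where $\beta$ is the element of $\mathcal O\cap(-\xi_1,\xi_2/b)$ of least positive time. That time is the number of steps. Throughout the routine $|\xi_1|\le\frac12$ and $\xi_2+b\xi_1$ is constant, so the point stays in $\Omega$.

The numbers $\beta_j=(-1/\tau)^j$ satisfy $\beta_{j+2}=\beta_j+\beta_{j+1}$, and their times are the Fibonacci numbers $F_j$. Two consecutive ones have opposite signs and form a basis of $\mathcal O$. An element of positive time lying strictly between them must therefore have both coordinates at least 1 in this basis. Hence $\beta_{j+2}$ is the earliest such element.

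In case (a) our interval lies between $\beta_{2n-1}=-\tau u$ and $\beta_{2n-2}=\tau^2u$, and it contains $\beta_{2n}=u$. In case (b) it lies between $\beta_{2n-1}$ and $\beta_{2n}$, and it contains $\beta_{2n+1}=-u/\tau$. ∎

Let $|\cdot|$ be the maximum norm. We say that $\xi$ has *level* $n\geq3$ and *offset* $p\in\mathbb R^2$ if

$$\xi=\mu^n(1,1)+\mu^4p,\qquad w:=\mu^{-n}p,\qquad|w|\le2.\tag{10}$$

Both coordinates then lie in $\mu^n[0.95,1.05]$, so $\xi$ determines $n$ and $p$.

**Lemma 4.4** *Each of the following instructions is carried out by a routine independent of $n$, provided that (10) holds before and after it. The number of steps is bounded in terms of $n$.*

1. *Add a given $c\in\mathcal O$ to $w_\nu$.*
2. *Increase or decrease $n$ by one, keeping $p$ fixed.*
3. *Test whether $w_\nu>c$, for a given $c\in\mathcal O\cap[-2,2]$.*
4. *Test whether $n$ equals a given integer.*

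*Proof.* Let $u$ be as in Lemma 4.3 and let $a,a'\in\mathcal O\cap[\mu,2]$. Suppose that $0<\xi_1<\tau u$ and $|\xi_2/u-a|\le\frac1{10}$. Put $b=a-\mu^2$, $b'=a'-\mu^2$ and $\rho=\xi_2-bu$. Then

$$0<\rho<\mu u\le\tau\min(b,b')\,u.$$

By Lemma 4.3(a), $R_b$ sends $(\xi_1,bu+\rho)$ to $(\xi_1+u,\rho)$, and $R_{b'}$ sends $(\xi_1,b'u+\rho)$ to the same point. Thus $R_b$ followed by $R_{b'}^{-1}$ adds $(a'-a)u$ to $\xi_2$. The two coordinates may be interchanged.

For instruction 1 take $u=\mu^n$, $a=1$, $a'=1+\mu^4c$. To increase $n$, move both coordinates in turn with $u=\mu^n$, $a=1$, $a'=\mu$. To decrease $n$, take $u=\mu^{n-1}$, $a=\mu$, $a'=1$.

For instruction 3 we run a routine forward, record the outcome, and run it backward, as in [3]. Let $\nu=2$ and $b=1+\mu^4c$. By Lemma 4.3, $R_b$ changes $\xi_1$ by $\mu^n$ if $w_2>c$, and by $-\mu^n/\tau$ otherwise. These numbers have field norms $1$ and $-1$. The machine distinguishes them by adding up its steps modulo $3\mathcal O$, and then runs $R_b^{-1}$.

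Instruction 4 asks whether $\xi$ lies in a given rectangle. ∎

The next lemma allows the machine to write at a much finer scale than that of its current level.

**Lemma 4.5** *Let $r\ge10$ be an integer, $\nu\in\{1,2\}$ and $c\in C=\{\pm1,\pm\mu\}$. There is a routine which, started at any level $rt$ with $t\ge2r+2$ and $|w|\le1$, adds $c\mu^{(r+1)t}$ to $p_\nu$ and ends at the same level. The number of steps is bounded in terms of $r$ and $t$.*

*Proof.* We have $\mu^j=F_{2j}\mu-F_{2j-2}$ and $F_{2j}+F_{2j-2}<\mu^{-j}$. For each $c\in C$ we may therefore fix an expansion

$$c\mu^{r+1}=c_1+\dots+c_k,\qquad c_i\in C,\quad k\le\mu^{-r-2}<7\mu^{-r}.\tag{11}$$

We apply (11) recursively and store the pending calls in the offset.

A *label* consists of $c$, an index $i\le k$, and one bit that says whether the call is the outermost one. There are fewer than $56\mu^{-r}$ labels. The grid $6\mu^r\mathbb Z^2$ has at least $\mu^{-2r}/144$ points in $Q$. Since $\mu^{-10}>56\cdot144$, we can assign distinct grid points $\kappa\in Q$ to the labels.

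The routine ADD$(c)$ is as follows. If $n=r(2r+2)$, add $c\mu^{2r+2}$ to $w_\nu$. Otherwise do the following for $i=1,\dots,k$.

1. Decrease $n$ by $r$, and add to $w$ the point $\kappa$ of the current label.
2. Execute ADD$(c_i)$.
3. Find the grid point nearest to $w$, subtract it, and restore the label from it. Increase $n$ by $r$.

The label is not kept in the state during step 2, so finitely many states suffice.

We verify the routine by induction on $t$. The case $t=2r+2$ is immediate. For $t\ge2r+3$, every partial sum of the terms $c_i\mu^{(r+1)(t-1)}$ has absolute value at most

$$\mu^{-r-2}\mu^{(r+1)(t-1)}=\mu^{rt}\mu^{t-2r-3}\le\mu^{rt}.$$

So $|w|\le2$ at level $rt$ after any number of these terms have been added. Step 1 leads to level $r(t-1)$ with $|w|\le\frac12+2\mu^r\le1$. By induction, step 2 adds $c_i\mu^{(r+1)(t-1)}$ to $p_\nu$. At that moment $|w-\kappa|\le2\mu^r$, so comparisons with the odd multiples of $3\mu^r$ in $[-1,1]$ identify $\kappa$. By (11), the total added is $c\mu^{(r+1)t}$. ∎

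**Algorithm 4.6** The input has level $rt$, with $r\ge10$ and $t\ge2r+2$, and satisfies $0<w_1,w_2\le\mu$. Write $m=(r+1)t$. The additions in steps 1 and 2 use Lemma 4.5.

1. For $\nu=1,2$: subtract $\mu^{m+1}$ from $p_\nu$, note whether $w_\nu>0$, and add $\mu^{m+1}$ back. If the answer was yes, go to FAIL.
2. Add $\mu^m$ to $p_1$.
3. Increase $n$ until $w_1>1$. Then subtract 1 from $w_1$.

The algorithm fails exactly when $|p|>\mu^{m+1}$. Otherwise, in step 3 we have $w_1\le\mu+\mu^2<1$ at levels below $m$, and $1<w_1\le1+\mu$ at level $m$. The algorithm then ends at level $m$ with $0<w_1,w_2\le\mu$. In either case the final offset equals the initial one.

*Proof of Theorem 4.2.* Take a prime that divides no $a_j$ or $b_j$. Multiplying the $a_j$ and $N_0$ by powers of it does not affect which fractions are applied. We may thus assume that $a_j>b_j$ and $N_0\ge20a_jb_j$ for all $j$.

The integer $N$ is represented by the level $n=10N$. Let $B_0$ consist of the points of level $10N_0$ with $0<w_1,w_2<\mu$. The state keeps track of $n$ modulo $10\prod b_j$, and hence of the fraction that applies. If none applies, the machine goes to HALT. If $a_j/b_j$ applies and $N=b_jt$, it executes Algorithm 4.6 for $r=10b_j,\dots,10a_j-1$. This is allowed because $t\ge20a_j\ge2r+2$. Unless the machine fails, it arrives at level $10a_jt$, as required.

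The levels at which Algorithm 4.6 is invoked increase, and $p\ne0$, so every run ends. The final point determines the initial offset, which proves i).

If the program halts with the value $N$, no run passes level $10N$, and the lengths are bounded. All runs with $|p|<\mu^{10N+1}$ end in HALT. This proves ii). If the program does not halt, every run fails, and runs with sufficiently small $|p|$ pass any given level first. This proves iii). ∎

## 5 The main theorem and applications

**Theorem 5.1** *From a Conway program one can compute an integer $h$ and two finite unions $M$, $M'$ of cosets of the lattices (1), with shifts in $\mathbb F^2$, that have the following types for the square $Q$.*

*(a) If the program halts, $M$ is singular and $M'$ is stable.*

*(b) If the program does not halt, both are sets of uniqueness and neither is stable.*

*Consequently no algorithm decides whether such a union is a set of uniqueness for $PW(Q)$, and none decides whether it is stable.*

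*Proof.* Take the machine of Theorem 4.2, with set of states $S$ and transition map $T$. On $L_2(S\times\Omega)$ define

$$\mathcal Lg(v)=\sum_{Tv'=v}g(v').$$

The norm of $\mathcal L$ is at most the number $J$ of rules. Put $\lambda=1/(2J)$. Consider the unknowns $g\in L_2(S\times\Omega)$ and $\phi\in L_2(\{\mathrm{START}\}\times B_0)$, and the equations

$$g-\lambda\mathcal Lg-\phi=0,\tag{12}$$

$$g(\mathrm{FAIL},\cdot)=0,\tag{13}$$

$$g(\mathrm{HALT},\cdot)=0.\tag{14}$$

For each state, cut $\Omega$ into rectangles that include those of its rules, and regard the restrictions of $g$ as separate unknowns. Under the inverse Fourier transform, (12)–(13) and (12)–(14) then become trigonometric systems. Let $M$ and $M'$ be the sets that Theorem 3.3 assigns to them. Passing to a common multiple, we may use the same $h$ for both.

The operator in (12) is onto. Its kernel is parametrized by $\phi$ through $g=\sum_{k\ge0}(\lambda\mathcal L)^k\phi$, with $\|g\|\asymp\|\phi\|$. By Lemma 2.2 it suffices to examine (13) and (14) on this kernel.

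Let $k(\xi)$ be the length of the run from $\xi$. For $s=\mathrm{HALT}$ or $\mathrm{FAIL}$, let $B_s$ be the set of $\xi\in B_0$ whose run ends in $s$. The map from $\xi$ to its final configuration is injective by Theorem 4.2 i). It is a translation on each of countably many pieces, so it preserves measure. Therefore

$$\|g(s,\cdot)\|_2^2=\int_{B_s}\lambda^{2k(\xi)}|\phi(\xi)|^2\,d\xi .$$

Thus $M$ has the type of multiplication by $\lambda^{k}\chi_{B_{\mathrm{FAIL}}}$ on $L_2(B_0)$, and $M'$ has the type of multiplication by $\lambda^k$. Parts (a) and (b) follow from Theorem 4.2 ii) and iii). The last statement follows from Theorem 2.5. ∎

Equivalently, it is undecidable whether the exponentials with frequencies in such a union are complete in $L_2(Q)$, and whether they form a frame. By Theorem 2.3(a), the set $M\times\mathbb Z^{d-2}$ has the same type for the unit cube in $\mathbb R^d$ as $M$ has for $Q$. Together with Proposition 2.4 this gives the following.

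**Corollary 5.2** *For the unit cube in $\mathbb R^d$ and finite unions of shifted rectangular lattices with coordinates in $\mathbb F$, uniqueness and stability are decidable if $d=1$ and undecidable for every $d\ge2$.*

**Corollary 5.3** *No algorithm assigns to each union $M$ of the kind considered in Theorem 5.1 a rational $\alpha(M)>0$ such that*

$$\sum_{x\in M}|f(x)|^2\ge\alpha(M)\|f\|_2^2,\qquad f\in PW(Q),\tag{15}$$

*holds whenever $M$ is stable.*

*Proof.* The functions whose Fourier transform is a step function with rational data are dense in $PW(Q)$. For them both sides of (15) can be computed to any accuracy. Given $\alpha$, a search for a violation of (15) on $M'$ would succeed exactly when the program does not halt. Running this search alongside the program would decide halting. ∎

**Example 5.4** Apply Theorem 5.1 to a program that searches for a contradiction in ZFC. If ZFC is consistent, the resulting set $M$ determines every function in $PW(Q)$. By Gödel's second incompleteness theorem, this sampling theorem then has no proof in ZFC.

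Our construction does not keep the sampling set uniformly discrete or its density minimal. We do not know whether the problems for the square remain undecidable under either restriction, or for cosets of only two lattices.
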